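# Horizon dependence of error bounds in certified reduced-order receding horizon control with non-smooth costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified reduced-order receding horizon control of linear parabolic PDEs rests on bounds $|V_T-V_T^r|\le K_T\rho^2$ for the value function, where $\rho$ is the Galerkin residual. For unstable systems with non-smooth costs, the available constants grow exponentially in the horizon $T$. We ask whether the best constant $K_T$ does so too. We bound $K_T$ by an observability constant. The bound is sharp if the control operator is constant and injective and inhomogeneous data are admitted. For the squared $\ell^1$-cost, the observability constant is bounded exactly when the system is uniformly stabilizable with one actuator at a time, under every prescribed schedule. We verify this for time-varying convection–diffusion equations satisfying an eigenvalue condition, including the unstable example of Azmi, Kartmann and Volkwein. For $\partial_t-\nu\Delta-\eta$ on the unit square, with the same cost and almost every configuration of $m\ge2$ rectangular actuators, $K_T$ is bounded if and only if $\eta<5\pi^2\nu$. Otherwise its exact exponential rate is $2(\eta-5\pi^2\nu)$. For uniformly stabilizable systems we also prove a horizon-independent bound of first order in $\rho$, and we show that this order cannot be improved.

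## 1. Introduction

Receding horizon control (RHC) stabilizes a system by solving a sequence of optimal control problems on intervals of length $T$. Without terminal conditions, its performance approaches the infinite-horizon optimum as $T$ grows. Azmi, Kartmann and Volkwein [2] solve these problems with a Galerkin reduced-order model (ROM). They certify the control for the full-order model (FOM) through an *a posteriori* bound on the difference of the value functions $V_T$ and $V_T^r$. Their framework covers unstable time-varying parabolic equations and the sparsity-promoting squared $\ell^1$-cost.

Good performance requires a long horizon, but the certificate deteriorates exponentially with it. In [2, Sect. 6.2], increasing $T$ from $0.8$ to $1.2$ raises the bound from $2.0\cdot10^{-7}$ to $1.9\cdot10^{-5}$ in one test, while the error stays below $5\cdot10^{-12}$. Does this growth come from the analysis or from the control problem?

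Both cases occur. The squared $\ell^1$-cost may leave only one actuator active, and activating another has a positive marginal price. A model error that the active actuator cannot compensate therefore changes the optimal cost to first order over a long horizon. Consequently, what matters is stabilizability by single actuators, which can fail however many actuators are available.

### 1.1. Related works

Value function estimates of the type used in [2] go back to [4] and were applied to reduced-order predictive control in [6]. Two-sided bounds based on convexity are derived for switched systems in [13]. Tracing the constants in [2, Cor. 3.7] gives $K_T=O(e^{3\eta_HT})$, with $\eta_H$ from (2) below.

For linear-quadratic problems, Grüne, Schaller and Schiela [7, 8] showed that stabilizability and detectability give horizon-uniform bounds for the optimality system and exponential decay of perturbations. Lemma 3.5 and Corollary 3.7 adapt their testing and weighting arguments. Smooth nonlinear problems are treated in [9, 11, 17], and necessary conditions for linear-quadratic turnpike properties in [10]. Lipschitz stability under control constraints on an infinite horizon is proved in [14] for small initial data. We are not aware of an earlier necessary and sufficient condition for horizon-uniform residual bounds with non-smooth costs, or of an exact growth rate when they fail.

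The squared $\ell^1$-norm was studied as a switching penalty in [5] and used for RHC in [3]. Time analyticity, which we use in Theorem 4.2, is an established tool in switching control [16, 19]. The proof of Theorem 5.1 draws on the use of limiting equations in dichotomy theory [18] and on the separation of positive from sign-changing solutions [12].

### 1.2. Contributions

1. Under the assumptions of [2], we prove $-C_0\rho^2\le V_T-V_T^r\le C_\gamma|y_0|_H\rho$ with explicit constants independent of $T$ (Theorem 3.3). The first order of the upper bound is optimal (Theorem 5.6).
2. For every control cost admitted in [2], we prove $K_T\le C(1+\Gamma_T)$ with an observability constant $\Gamma_T$. The converse holds for constant injective control operators if inhomogeneous data are admitted (Theorem 3.6).
3. For the squared $\ell^1$-cost, we characterize boundedness of $\Gamma_T$ (Theorem 4.1) and compute its growth rate for autonomous systems (Theorem 4.2). We show that $K_T$ is bounded for the numerical example of [2] (Theorem 5.1 and Remark 5.2).
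4. For stabilization of the reaction–diffusion equation on the square with this cost, we find the exact growth rate of $K_T$ for almost every actuator configuration. It is determined by the second eigenvalue and does not depend on the number of actuators or on the positive cost weights (Theorem 5.5).

### 1.3. Outline

Section 2 introduces the problems and the constants. Section 3 contains the estimates for general costs, and Section 4 treats the squared $\ell^1$-cost. Section 5 applies the results to concrete PDEs. One lemma from convex analysis is proved in Appendix A.

### 1.4. Notation and preliminaries

Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of real, separable, infinite-dimensional Hilbert spaces with compact embeddings. We write $(\cdot,\cdot)$ for the inner product of $H$ and $\langle\cdot,\cdot\rangle$ for the duality pairing. For $t_0\ge0$ and $T>0$, set $t_1=t_0+T$ and $I=(t_0,t_1)$. Integrals without limits are taken over $I$.

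The norms of $L^2(I;H)$ and $L^2(I;\mathbb R^m)$ are denoted by $\|\cdot\|$, and those of $L^2(I;V)$ and $L^2(I;V')$ by $\|\cdot\|_V$ and $\|\cdot\|_{V'}$. Further,
$$\|p\|_Z^2:=|p(t_0)|_H^2+\|p\|_V^2.$$
The unit vectors of $\mathbb R^m$ are $\mathsf e_i$. Positive constants $c,C$ never depend on $T$ or $t_0$. In Sections 2–4 they are also independent of $y_0$, the inhomogeneous data and the reduced space.

Solutions are understood in $W(I)=L^2(I;V)\cap H^1(I;V')$; see [15]. If $\partial_te+Ae=\varphi$ and $-\partial_tp+A'p=\xi$, integration by parts gives
$$\int\langle\xi,e\rangle=\int\langle\varphi,p\rangle+(p(t_0),e(t_0))-(p(t_1),e(t_1)).\tag{1}$$

## 2. The full-order and reduced-order problems

The following two assumptions from [2] hold throughout.

**Assumption 2.1.** We have $A\in L^\infty(0,\infty;\mathcal L(V,V'))$ and $B=[b_1,\dots,b_m]\in L^\infty(0,\infty;\mathcal L(\mathbb R^m,V'))$. There are $\eta_V>0$ and $\eta_H\ge0$ with
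$$\langle A(t)v,v\rangle\ge\eta_V|v|_V^2-\eta_H|v|_H^2\qquad(v\in V,\ t\ge0).\tag{2}$$

**Assumption 2.2.** The control cost is $h=\frac\lambda2|\cdot|^2+g$, where $\lambda>0$ and $g:\mathbb R^m\to[0,\infty]$ is convex and lower semicontinuous with $g(0)=0$.

For $y_0\in H$ and $f,z\in L^2(I;V')$, let $V_T=V_T(t_0,y_0)$ be the minimum of
$$J_T(u)=\int\Big(\tfrac12|y|_H^2-\langle z,y\rangle+h(u)\Big)\quad\text{s.t.}\quad\partial_ty+Ay=Bu+f,\quad y(t_0)=y_0.\tag{3}$$
The *stabilization problem* of [2] is the case $f=z=0$. The next assumption is equivalent to [2, Ass. 2.4] and is imposed only where stated.

**Assumption 2.3.** There is $\gamma>0$ such that, for $f=z=0$, we have $V_T(t_0,y_0)\le\gamma|y_0|_H^2$ for all $T,t_0,y_0$.

The convex conjugate $h^*$ is nonnegative, vanishes at $0$, and has the $\lambda^{-1}$-Lipschitz gradient $F=(\partial h)^{-1}$. Let $p(\xi)$ denote the solution of $-\partial_tp+A'p=\xi$ with $p(t_1)=0$. The unique solution of (3) is characterized by the state equation and
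$$\bar p=p(\bar y-z),\qquad\bar u=F(\bar q),\qquad\bar q=-B'\bar p.\tag{4}$$

Let $V_r\subset V$ be finite-dimensional, with $H$-orthogonal projection $\Pi$. The ROM tests the state equation with $V_r$ and starts from $\Pi y_0$. Its value is $V_T^r$, and its solution $(y^r,u^r,p^r)$ is characterized by the Galerkin version of (4), with $q^r=-B'p^r$. The residuals
$$e_0=y_0-\Pi y_0,\qquad\mathcal R_y=Bu^r+f-Ay^r-\partial_ty^r,\qquad\mathcal R_p=y^r-z-A'p^r+\partial_tp^r$$
annihilate $V_r$. We set $\rho^2=|e_0|_H^2+\|\mathcal R_y\|_{V'}^2+\|\mathcal R_p\|_{V'}^2$.

**Definition 2.4** (Best constants). $K_T$ is the smallest constant such that $|V_T-V_T^r|\le K_T\rho^2$ for all $t_0,y_0,V_r$ and $f=z=0$. The constant $\widehat K_T\ge K_T$ is defined in the same way with all $f,z$ admitted.

We use two energy estimates, with
$$C_0:=\frac{\max\{1,\ 2\eta_H,\ 2/\eta_V,\ 2|B|_{L^\infty}^2/(\lambda\eta_V)\}}{\min\{1,\eta_V\}}.$$
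If $\partial_te+Ae=Bv+R$ and $\xi\in L^2(I;H)$, testing with the solution and applying Young's inequality yields
$$|e(t_1)|_H^2+\|e\|_V^2\le C_0\big(|e(t_0)|_H^2+\|R\|_{V'}^2+\|e\|^2+\lambda\|v\|^2\big),\tag{5}$$
$$\|p(\xi)\|_Z^2\le2C_0\big(\|p(\xi)\|^2+\|\xi\|^2\big).\tag{6}$$
Both also hold for the Galerkin equations.

### 2.1. An observability constant adapted to the cost

Define
$$D(q,v)=h(F(q)+v)-h(F(q))-q\cdot v,\qquad D^*(q,d)=h^*(q+d)-h^*(q)-F(q)\cdot d.$$
Strong convexity and Fenchel's inequality give
$$D(q,v)\ge\tfrac\lambda2|v|^2,\qquad0\le D^*(q,d)\le\tfrac1{2\lambda}|d|^2,\qquad D(q,v)+D^*(q,d)\ge v\cdot d.\tag{7}$$
The set $\mathcal D$ of differentiability points of $F$ has full measure by Rademacher's theorem. We put
$$\omega(d):=\inf_{q\in\mathcal D}d\cdot F'(q)d.$$
This measures the weakest response of the control to a change $d$ in $q$. Clearly $\omega(sd)=s^2\omega(d)$ for $s\in\mathbb R$.

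**Lemma 2.5.** *The function $\sqrt\omega$ is $\lambda^{-1/2}$-Lipschitz. For all $q,d\in\mathbb R^m$ and $v=F(q+d)-F(q)$,*
$$v\cdot d\ge\max\{\lambda|v|^2,\omega(d)\}.\tag{8}$$
*For $g=0$ we have $\omega(d)=|d|^2/\lambda$. For bounded box constraints, or $g=\beta|\cdot|_1$ with $\beta>0$, we have $\omega=0$. For $g=\frac\beta2|\cdot|_1^2$ with $\beta>0$,*
$$\omega(d)=\frac1{\lambda+\beta}\min_{1\le i\le m}d_i^2.\tag{9}$$

The proof is given in Appendix A.

**Definition 2.6** (Observability constant). For $\xi\in L^2(I;H)$, let
$$Q(\xi):=\|\xi\|^2+\int\omega(B'p(\xi)),\qquad\Gamma_T:=\sup_{t_0\ge0}\ \sup_{\xi\ne0}\frac{\|p(\xi)\|_Z^2}{Q(\xi)}.$$

By (2), $\|p(\xi)\|\le\|\xi\|\int_0^Te^{\eta_Hs}\,ds$. Thus $\Gamma_T$ is finite by (6), and $\Gamma_T=O(e^{2\eta_HT})$ if $\eta_H>0$.

## 3. A posteriori error estimation for long horizons

Set $e_y=\bar y-y^r$, $e_u=\bar u-u^r$, $e_p=\bar p-p^r$ and $d=-B'e_p$. By (4) and (8),
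$$\begin{aligned}\partial_te_y+Ae_y&=Be_u+\mathcal R_y,&e_y(t_0)&=e_0,\\-\partial_te_p+A'e_p&=e_y+\mathcal R_p,&e_p(t_1)&=0,\\e_u\cdot d&\ge\max\{\lambda|e_u|^2,\omega(d)\}.\end{aligned}\tag{10}$$
Formula (1) then gives
$$E:=\|e_y\|^2+\int e_u\cdot d=(e_p(t_0),e_0)+\int\langle\mathcal R_y,e_p\rangle-\int\langle\mathcal R_p,e_y\rangle.\tag{11}$$

**Lemma 3.1** (Error representation). *For any control $u$ with FOM state $y$, and $e=y-y^r$,*
$$J_T(u)-V_T^r=\tfrac12\|e\|^2+\int D(q^r,u-u^r)+\int\langle\mathcal R_p,e\rangle.\tag{12}$$
*Moreover,*
$$V_T-V_T^r\le\rho\,\min\{\|e_p\|_Z,\|\bar p\|_Z\}.\tag{13}$$

*Proof.* Apply (1) to $e$ and $p^r$. Since $e_0$ and $\mathcal R_y$ annihilate $V_r$,
$$\int\langle y^r-z-\mathcal R_p,e\rangle=-\int q^r\cdot(u-u^r).$$
Expanding the square in $J_T(u)$ gives (12).

Since $\bar q\in\partial h(\bar u)$, we have $D(q^r,e_u)\le e_u\cdot d$. Hence (12) and (11) imply
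$$V_T-V_T^r\le(e_p(t_0),e_0)+\int\langle\mathcal R_y,e_p\rangle.$$
Here $e_p$ may be replaced by $\bar p$, because $p^r$ takes values in $V_r$. This proves (13). ∎

### 3.1. A horizon-independent estimate

**Lemma 3.2.** *Let Assumption 2.3 hold. For $\xi\in L^2(I;H)$, put $p=p(\xi)$ and $X(\xi)=\frac12\|\xi\|^2+\int h^*(-B'p)$. Then*
$$|p(t_0)|_H^2\le4\gamma X(\xi),\qquad\|p\|_Z^2\le4C_0(1+16\gamma^2)X(\xi).$$

*Proof.* Let $\kappa=1/(4\gamma)$ and $t\in[t_0,t_1)$. Let $(y,u)$ solve the stabilization problem on $(t,t_1)$ with $y(t)=2\kappa p(t)$. Its cost is at most $\kappa|p(t)|_H^2$. By (1),
$$2\kappa|p(t)|_H^2=\int_t^{t_1}\big((\xi,y)-B'p\cdot u\big)\,ds.$$
Fenchel's inequality therefore gives
$$\kappa|p(t)|_H^2\le\int_t^{t_1}\Big(\tfrac12|\xi|_H^2+h^*(-B'p)\Big)ds.$$
For $t=t_0$ this is the first claim.

Apply the same inequality to $s\mapsto e^{-\kappa(s-t)}p(s)$, whose source is $e^{-\kappa(s-t)}(\xi+\kappa p)$. Use $h^*(\theta q)\le\theta h^*(q)$ for $0\le\theta\le1$, and integrate over $t$. This gives
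$$\kappa\|p\|^2\le\frac1{2\kappa}\big(\|\xi\|^2+\kappa^2\|p\|^2\big)+\frac1\kappa\int h^*(-B'p).$$
Thus $\|p\|^2\le32\gamma^2X(\xi)$, and (6) gives the second claim. ∎

**Theorem 3.3** (Horizon-independent bounds). *For all data and all $V_r$,*
$$V_T-V_T^r\ge\tfrac14\big(\|e_y\|^2+\lambda\|e_u\|^2\big)-C_0\rho^2.\tag{14}$$
*If Assumption 2.3 holds and $f=z=0$, then*
$$V_T-V_T^r\le C_\gamma|y_0|_H\,\rho,\qquad C_\gamma:=4\sqrt{C_0\gamma(1+16\gamma^2)}.\tag{15}$$

*Proof.* By (5) and Young's inequality,
$$\Big|\int\langle\mathcal R_p,e_y\rangle\Big|\le C_0\|\mathcal R_p\|_{V'}^2+\tfrac14\big(|e_0|_H^2+\|\mathcal R_y\|_{V'}^2+\|e_y\|^2+\lambda\|e_u\|^2\big).$$
Together with (12), (7) and $C_0\ge1$, this proves (14).

Now let $f=z=0$. From $h^*(\bar q)=\bar q\cdot\bar u-h(\bar u)$, formula (1) and Lemma 3.2, we obtain
$$X(\bar y)=(\bar p(t_0),y_0)-V_T\le\sqrt{4\gamma X(\bar y)}\,|y_0|_H.$$
Hence $X(\bar y)\le4\gamma|y_0|_H^2$ and $\|\bar p\|_Z\le C_\gamma|y_0|_H$. Estimate (13) gives (15). ∎

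**Remark 3.4** (Certification). Let $y_k$ be the closed-loop FOM state at time $k\delta$, where $\delta$ is the sampling time. Let $\rho_k$ be the residual of the reduced problem started there, and $J_{\delta,k}$ the cost incurred on $(k\delta,(k+1)\delta)$. Under Assumption 2.3, the test
$$V_T^r(k\delta,y_k)-V_T^r((k+1)\delta,y_{k+1})-C_0\rho_k^2-C_\gamma|y_{k+1}|_H\rho_{k+1}\ge\tilde\alpha J_{\delta,k}$$
implies the relaxed dynamic programming inequality required in [2, Thm. 4.1]. Its constants do not depend on $T$.

### 3.2. The best constant in the quadratic estimate

**Lemma 3.5.** *Let $(e_y,e_u,e_p)$ satisfy (10) with $d=-B'e_p$ and arbitrary $e_0\in H$, $\mathcal R_y,\mathcal R_p\in L^2(I;V')$. Then*
$$\|e_y\|_V+\|e_u\|\le C\sqrt{1+\Gamma_T}\,\rho,\qquad\|e_p\|_Z\le C(1+\Gamma_T)\rho.$$

*Proof.* By (5) and (10), $\|e_y\|_V\le C(\rho+\sqrt E)$. Let $\zeta$ solve the coercive problem
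$$-\partial_t\zeta+(A'+\eta_H)\zeta=\mathcal R_p,\qquad\zeta(t_1)=0.$$
Then $\|\zeta\|_Z\le C\rho$, and $e_p-\zeta=p(\xi)$ with $\xi=e_y+\eta_H\zeta\in L^2(I;H)$. Since $\sqrt\omega$ is Lipschitz, (10) gives $\sqrt{Q(\xi)}\le\sqrt E+C\rho$. Therefore
$$\|e_p\|_Z\le C\sqrt{1+\Gamma_T}\,(\rho+\sqrt E).$$
Inserting both bounds into (11) gives $E\le C\sqrt{1+\Gamma_T}\,\rho(\rho+\sqrt E)$. Hence $\sqrt E\le C\sqrt{1+\Gamma_T}\,\rho$, and the claims follow. ∎

**Theorem 3.6** (Best constant). *For all $T>0$,*
$$K_T\le\widehat K_T\le C(1+\Gamma_T).$$
*If $B$ is time-independent and injective, then also $\widehat K_T\ge c\,\Gamma_T$ for all $T>0$.*

*Proof.* The upper bound follows from (13), (14) and Lemma 3.5. For the lower bound, fix $t_0$, $\xi\in L^2(I;H)$ and $\varepsilon>0$. Put $p=p(\xi)$ and $d=-B'p$.

*Step 1.* There is a Lipschitz function $q:\bar I\to\mathbb R^m$ with $q(t_1)=0$ and
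$$\limsup_{s\to0}\frac2{s^2}\int D^*(q,sd)\le\int\omega(d)+\varepsilon.\tag{16}$$
To construct it, approximate $d$ in $L^2$ by a step function $\tilde d$. Choose a $\mathcal D$-valued step function $\tilde q$ that nearly attains the infimum in $\omega(\tilde d)$. Both $\sqrt\omega$ and the seminorms $d\mapsto(d\cdot F'(\tilde q)d)^{1/2}$ are $\lambda^{-1/2}$-Lipschitz. We can thus achieve
$$\int d\cdot F'(\tilde q)d\le\int\omega(d)+\varepsilon/2.$$
Obtain $q$ by modifying $\tilde q$ near its jumps and near $t_1$, on a set $S$ with $\int_S|d|^2\le\lambda\varepsilon/2$. Outside $S$ we have $2s^{-2}D^*(q,sd)\to d\cdot F'(\tilde q)d$. Now (7) and dominated convergence give (16).

*Step 2.* Let $W:\mathbb R^m\to V$ be a linear right inverse of $B'$, and let $V_r=\operatorname{ran}W$. Put $\psi=(\mathrm{Id}-\Pi)p(t_0)$. Let $\varphi(t)\in V'$ be the Riesz image of the component of $p(t)$ that is $V$-orthogonal to $V_r$. Then
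$$N:=\operatorname{dist}_H(p(t_0),V_r)^2+\int\operatorname{dist}_V(p,V_r)^2=|\psi|_H^2+\|\varphi\|_{V'}^2=(p(t_0),\psi)+\int\langle\varphi,p\rangle.$$
For $s>0$, choose the data
$$y_0=s\psi,\qquad f=-BF(q)+s\varphi,\qquad z=A'Wq-W\dot q.$$
The triple $(y^r,u^r,p^r)=(0,F(q),-Wq)$ solves the reduced optimality system. Its residuals are $e_0=s\psi$, $\mathcal R_y=s\varphi$ and $\mathcal R_p=0$, so $\rho^2=s^2N$.

By (1), $\int\big((\xi,e_y)+d\cdot e_u\big)=sN$. Hence (12) and (7) give, for every $\tau\ge0$,
$$\widehat K_Ts^2N\ge V_T-V_T^r\ge s^2\tau N-\tfrac12s^2\tau^2\|\xi\|^2-\int D^*(q,s\tau d).$$
Divide by $s^2$, let $s\to0$, and take $\tau=N/(Q(\xi)+\varepsilon)$. With (16), we get $N\le2\widehat K_T(Q(\xi)+\varepsilon)$. As $N$ does not depend on $\varepsilon$, it follows that $N\le2\widehat K_TQ(\xi)$.

*Step 3.* Fix a right inverse $W_1$ of $B'$, and let $W_2=W_1+W_0$ with an injective linear map $W_0:\mathbb R^m\to\ker B'$. The ranges $V^1,V^2$ of $W_1,W_2$ are finite-dimensional and intersect trivially. Thus
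$$|v|^2\le C\big(\operatorname{dist}(v,V^1)^2+\operatorname{dist}(v,V^2)^2\big)$$
holds both in $H$ and in $V$. Step 2 for $W_1$ and $W_2$ gives $\|p\|_Z^2\le4C\widehat K_TQ(\xi)$. ∎

RHC applies only the first part of each control. If $\Gamma_T$ is bounded, late residuals have little influence on that part.

**Corollary 3.7** (Discounted residuals). *If $\sup_T\Gamma_T<\infty$, there is $\kappa>0$, independent of $T$ and $t_0$, such that $\chi(t)=e^{-\kappa(t-t_0)}$ satisfies*
$$\|\chi e_y\|_V+\|\chi e_u\|+\|\chi e_p\|_Z\le C\big(|e_0|_H+\|\chi\mathcal R_y\|_{V'}+\|\chi\mathcal R_p\|_{V'}\big).$$

*Proof.* The inequality in (10) is homogeneous of degree two. Hence $\chi(e_y,e_u,e_p)$ satisfies (10) with residuals $\chi(\mathcal R_y-\kappa e_y)$ and $\chi(\mathcal R_p+\kappa e_p)$. Apply Lemma 3.5 and absorb the additional terms for small $\kappa$. ∎

## 4. The squared $\ell^1$-cost and stabilization by single actuators

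From now on $g=\frac\beta2|\cdot|_1^2$ with $\beta>0$, unless stated otherwise. A *schedule* is a measurable map $\iota:[0,\infty)\to\{1,\dots,m\}$. Its single-input problem is (3) with control operator $b_{\iota(t)}(t)$ and scalar control cost $\frac{\lambda+\beta}2v^2$.

**Theorem 4.1** (Criterion). *The following statements are equivalent.*

1. *$\sup_T\Gamma_T<\infty$.*
2. *The single-input problems of all schedules satisfy Assumption 2.3 with a common $\gamma$.*

*They imply $\sup_T\widehat K_T<\infty$, and are equivalent to it if $B$ is time-independent and injective.*

*Proof.* The functional $Q$ of the single-input problem is
$$Q_\iota(\xi)=\|\xi\|^2+\frac1{\lambda+\beta}\int\langle b_\iota,p(\xi)\rangle^2,$$
and its functional $X$ is $Q_\iota/2$. By (9), $Q=\min_\iota Q_\iota$. Thus statement 2 and Lemma 3.2 give $\Gamma_T\le2C_0(1+16\gamma^2)$.

Conversely, by (1), the value $V_T^\iota$ and the solution of a single-input stabilization problem satisfy
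$$2V_T^\iota=Q_\iota(\bar y)=(\bar p(t_0),y_0)\le\sqrt{\Gamma_TQ_\iota(\bar y)}\,|y_0|_H.$$
Hence $V_T^\iota\le\frac12\Gamma_T|y_0|_H^2$. The last assertion follows from Theorem 3.6. ∎

For time-independent $A$ and $B$, the criterion becomes a Hautus test for each actuator separately. After complexification, define
$$\sigma_*:=\max\{-\operatorname{Re}\Lambda:\ A'\psi=\Lambda\psi\text{ and }\langle b_i,\psi\rangle=0\text{ for some }\psi\ne0\text{ and some }i\},$$
with $\max\emptyset=-\infty$. The maximum exists because $A'$ is sectorial in $H$ with compact resolvent.

**Theorem 4.2** (Autonomous systems). *Let $A$ and $B$ be time-independent. Then $\Gamma_T$ is bounded if and only if $\sigma_*<0$, and*
$$\lim_{T\to\infty}\frac{\log(1+\Gamma_T)}T=2\max\{\sigma_*,0\}.$$

*Proof.* We may take $t_0=0$. First suppose $\sigma_*<0$. Let $P$ be the spectral projection of $A'$ for $\operatorname{Re}\Lambda\le0$. Its range $H_u\subset V$ is finite-dimensional. Write $p=p(\xi)=p_u+p_s$ with $p_u=p(P\xi)$. Exponential stability on $\ker P$ and (6) give
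$$\|p_s\|_Z\le C\|\xi\|.\tag{17}$$

For $0\ne v\in H_u$, none of the analytic functions $s\mapsto\langle b_i,e^{sA'}v\rangle$ vanishes identically. Otherwise the complex span of the orbit would contain an eigenvector annihilated by $b_i$. These functions thus have finitely many zeros in $[0,1]$. By (9) and compactness of the unit sphere,
$$\int_0^1\omega(B'e^{sA'}v)\,ds\ge c|v|_H^2\qquad(v\in H_u).$$
Extend $p_u$ and $\xi$ by zero beyond $T$. Duhamel's formula and the Lipschitz continuity of $\sqrt\omega$ yield
$$|p_u(t)|_H^2\le C\int_t^{t+1}\big(\omega(B'p_u)+|\xi|_H^2\big)\,ds.$$
Integrate over $t$ and use $\omega(B'p_u)\le2\omega(B'p)+C|p_s|_V^2$. With (17) and (6), we obtain $\|p\|_Z^2\le CQ(\xi)$.

Now suppose $\sigma_*\ge0$, and let $\sigma>\sigma_*$. The first part applies to $A+\sigma$ and to the function $e^{\sigma t}p$, whose source is $e^{\sigma t}\xi$. It gives $\Gamma_T\le C_\sigma e^{2\sigma T}$.

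For the lower bound, let $(\Lambda,\psi,i)$ attain $\sigma_*$, normalized so that $\operatorname{Re}\psi\ne0$. Put $S(t)=\int_t^Te^{2\sigma_*s}\,ds$ and
$$p(t)=\frac{S(t)}{S(0)}\operatorname{Re}(e^{\Lambda t}\psi).$$
Then $p(T)=0$, $p(0)=\operatorname{Re}\psi$ and $\omega(B'p)=0$. The source of $p$ satisfies $\|\xi\|^2\le|\psi|_H^2/S(0)$. Hence $\Gamma_T\ge c\int_0^Te^{2\sigma_*s}\,ds$. ∎

**Remark 4.3** (Spaces containing $H_u$). If $A$ is time-independent and $V_r\supset H_u$, then $|V_T-V_T^r|\le C\rho^2$ for every admissible $g$, regardless of $\sigma_*$. To see this, take $u=u^r$ in (12). The residuals annihilate $H_u$, so (1) and (17) give $|\int(\xi,e)|\le C\rho\|\xi\|$ for all $\xi\in L^2(I;H)$. Hence $\|e\|\le C\rho$, and (5), (12) and (14) prove the claim.

## 5. Concrete examples

As in [2, Sect. 5], let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and
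$$A(t)y=-\nu\Delta y+a(t)y+\mathbf b(t)\cdot\nabla y,\qquad b_i=\mathbf 1_{R_i}.$$
Here $\nu>0$, the functions $a,\mathbf b,\nabla\cdot\mathbf b$ are bounded on $(0,\infty)\times\Omega$, and the sets $R_i\subset\Omega$ have positive measure. With $\eta:=\operatorname{ess\,sup}(\frac12\nabla\cdot\mathbf b-a)$, we have
$$\langle A(t)v,v\rangle\ge\nu|\nabla v|_H^2-\eta|v|_H^2.$$
Let $\vartheta_1<\vartheta_2$ be the first two Dirichlet eigenvalues of $-\Delta$.

### 5.1. Uniform bounds for time-varying coefficients

**Theorem 5.1.** *If $\eta<\nu(\vartheta_1+\vartheta_2)/2$, then $\Gamma_T$, $K_T$ and $\widehat K_T$ are bounded in $T$, for every number and placement of the actuators.*

*Proof.* We claim that, for some $L\in\mathbb N$, every solution of $-\partial_tp+A'p=\xi$ on any interval $[t,t+L]$ with $t\ge0$ satisfies
$$|p(t)|_H^2\le\tfrac12|p(t+L)|_H^2+L\int_t^{t+L}\big(|\xi|_H^2+\omega(B'p)\big)\,ds.\tag{18}$$
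Given (18), extend $p(\xi)$ and $\xi$ by zero and integrate over $t>t_0$. This gives $\|p(\xi)\|^2\le2L^2Q(\xi)$, so (6) and Theorem 3.6 finish the proof.

*Step 1: a limiting equation.* Suppose that (18) fails for each $L$. After translation in time and scaling, we obtain solutions $p_L$ on $[0,L]$, with translated coefficients, such that
$$|p_L(0)|_H=1,\qquad|p_L(L)|_H^2\le2,\qquad\int_0^L\big(|\xi_L|_H^2+\omega(B'p_L)\big)\,ds\le1/L.$$
Gronwall's inequality gives
$$|p_L(s)|_H^2\le e^{C(s'-s)}\Big(|p_L(s')|_H^2+\int_s^{s'}|\xi_L|_H^2\,dt\Big)\qquad(s\le s').\tag{19}$$
Let $M_L=\max|p_L|_H$, attained at $s_L$. Along a subsequence, $M_L$ is either bounded or tends to infinity. In the second case, (19) forces $L-s_L\to\infty$. We then restrict to $[s_L,L]$, translate again and divide by $M_L$.

In either case, we have solutions on intervals exhausting $[0,\infty)$ that are uniformly bounded in $H$ and satisfy $|p_L(0)|_H=1$. The integrals of $|\xi_L|_H^2+\omega(B'p_L)$ tend to zero.

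Along a further subsequence, the translated coefficients $a,\mathbf b,\nabla\cdot\mathbf b$ converge weakly-* in $L^\infty$. Their limits satisfy $\frac12\nabla\cdot\mathbf b-a\le\eta$. The $p_L$ are bounded in $W(0,S)$ for every $S$. By the Aubin–Lions lemma, we may assume that they converge weakly there and strongly in $L^2(0,S;H)$.

The strong convergence allows passage to the limit in the terms $(ap_L,v)$ and $(p_L\mathbf b,\nabla v)$ of the weak formulation. The limit $p$ is therefore a solution of the limiting homogeneous adjoint equation on $[0,\infty)$, bounded in $H$, with $\omega(B'p)=0$ almost everywhere. Taking $s=0$ in (19) and integrating over $s'\in(0,1)$ shows that $p\ne0$.

*Step 2: $p$ has one sign.* Put $m_\pm=|p^\pm|_H^2$. Testing with the positive and negative parts gives
$$\dot m_\pm\ge2\nu|\nabla p^\pm|_H^2-2\eta m_\pm.$$
In particular, each of $m_\pm$ stays positive once it is positive. Suppose both become positive. Since $p^+\perp p^-$, the variational principle for sums of eigenvalues gives, from then on,
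$$\frac{d}{dt}\log(m_+m_-)\ge2\nu(\vartheta_1+\vartheta_2)-4\eta>0.$$
This contradicts the boundedness of $p$. After a change of sign, we thus have $p(t)\ge0$ and $p(t)\ne0$ for all $t$ beyond some $s_0$.

By the parabolic Harnack inequality [1], a nonnegative weak solution of a uniformly parabolic equation in divergence form with bounded coefficients, if positive at one point, is positive throughout $\Omega$ at all later times. Applied in reversed time, this gives $p>0$ on $(s_0,\infty)\times\Omega$. By (9), $\omega(B'p(t))>0$ for $t>s_0$, a contradiction. ∎

**Remark 5.2.** The experiments in [2, Sect. 6] use $\Omega=(0,1)^2$, $\nu=0.1$, $a\ge-2.8$ and $\nabla\cdot\mathbf b\le0.19$. Hence
$$\eta\le2.895<0.35\pi^2=\nu(\vartheta_1+\vartheta_2)/2.$$
For this exponentially unstable PDE, the best constant $K_T$ is bounded, and Corollary 3.7 applies. The proof uses compactness and gives no numerical value for the bound.

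### 5.2. The exact growth rate on the square

We now consider only the stabilization problem, with $t_0=0$, $m\ge2$ and
$$\Omega=(0,1)^2,\qquad A=-\nu\Delta-\eta,\qquad\sigma:=\eta-5\pi^2\nu.$$
The actuators are rectangles $R_j=(\alpha_j,\alpha_j')\times(\delta_j,\delta_j')$. "Almost every configuration" refers to Lebesgue measure on these $4m$ coordinates.

The eigenvalues of $A$ are $\nu\pi^2(k^2+l^2)-\eta$ for $k,l\ge1$. The first eigenfunction is positive, so it is orthogonal to no $b_j$. The second eigenvalue $-\sigma$ is double, so we can fix $\phi$ with
$$A\phi=-\sigma\phi,\qquad|\phi|_H=1,\qquad(b_1,\phi)=0.$$
Therefore $\sigma_*=\sigma$ for every configuration.

The lower bound in Theorem 3.6 used $f$ and $z$ to prescribe the active actuator. To bound $K_T$ from below, we need optimal trajectories that select a single actuator by themselves. We call $\mu>0$ a *single-actuator rate* if $\pm\mu$ are not eigenvalues of $A$ and the vectors $w=(A-\mu)^{-1}b_1$ and $\tilde w=(A+\mu)^{-1}w$ satisfy
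$$(b_1,\tilde w)=-(\lambda+\beta),\qquad\theta:=\beta-\max_{j\ge2}|(b_j,\tilde w)|>0.\tag{20}$$
In this case
$$(\hat y,\hat u,\hat p):=e^{-\mu t}(w,\mathsf e_1,\tilde w)$$
solves the state and adjoint equations, and $\hat q:=-B'\hat p\in\partial h(\hat u)$. Only the terminal condition $\hat p(T)=0$ fails. Let $\hat J_T$ be the cost of $(\hat y,\hat u)$ on $(0,T)$. With the eigenprojections $P_\Lambda$ of $A$, define
$$V_r:=Y_u+\operatorname{span}\{w,\tilde w\},\qquad Y_u:=\operatorname{span}\{P_\Lambda b_1:\Lambda\le0\}.$$
This space does not depend on $T$ and is orthogonal to $\phi$.

**Proposition 5.3.** *Let $\sigma\ge0$, let $\mu$ be a single-actuator rate, and let $y_0=w\pm\varepsilon\phi$ with $\varepsilon>0$. For this $V_r$, we have $V_T^r\le\hat J_T$ and*
$$\varepsilon^2\le\rho^2\le\varepsilon^2+Ce^{-2\mu T}.\tag{21}$$
*Moreover, for $0<\tau\le T$,*
$$V_T-\hat J_T\ge c\min\Big\{\varepsilon e^{-(\mu-\sigma)^+\tau},\ \varepsilon^2\int_0^\tau e^{2\sigma t}\,dt\Big\}-C(\varepsilon^2+e^{-2\mu T}).\tag{22}$$
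*The constants may depend on $\mu$, but not on $\varepsilon,\tau,T$.*

*Proof.* The ROM starts from $\Pi y_0=w$, and $\hat u$ produces the reduced state $\hat y$. Hence $V_T^r\le\hat J_T$ and $|e_0|_H=\varepsilon$.

*Step 1: the residual.* Let $A_r=\Pi A|_{V_r}$, and put $(e,v,\zeta)=(y^r-\hat y,\,u^r-\hat u,\,p^r-\hat p)$ and $d=-B'\zeta$. Then
$$\dot e+A_re=\Pi Bv,\quad e(0)=0,\qquad-\dot\zeta+A_r\zeta=e,\quad\zeta(T)=-e^{-\mu T}\tilde w.$$
By (1) and (8),
$$\|e\|^2+\lambda\|v\|^2\le e^{-\mu T}|\tilde w|_H|e(T)|_H.$$
With (5), this gives $\|e\|+\|v\|\le Ce^{-\mu T}$.

Next we show that $|d_1|\le3(\lambda+\beta)|v|_1$ pointwise. Where $u_1^r>0$, this follows from $d_1=\lambda v_1+\beta(|u^r|_1-|\hat u|_1)$. Elsewhere, $|\hat u|_1\le|v|_1$ and $|u^r|_1\le2|v|_1$. The bound then follows because $|q_1|\le(\lambda+\beta)|u|_1$ for every $q\in\partial h(u)$.

The spectral components of $w$ and $\tilde w$ for $\Lambda\le0$ lie in $Y_u$. Therefore $A_r$ is positive definite on the orthogonal complement of $Y_u$ in $V_r$. On the invariant subspace $Y_u$, it has simple eigenvalues with the nonzero $P_\Lambda b_1$ as eigenvectors. None of these is orthogonal to $b_1$.

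By the finite-dimensional Hautus test for detectability, there is $\ell\in V_r$ such that all eigenvalues of $\tilde A_r=A_r+(b_1,\cdot)\ell$ have positive real part. The equation $-\dot\zeta+\tilde A_r\zeta=e-d_1\ell$ now gives $\|\zeta\|\le Ce^{-\mu T}$. Finally,
$$\mathcal R_y=(\mathrm{Id}-\Pi)(Bv-Ae),\qquad\mathcal R_p=-(\mathrm{Id}-\Pi)A\zeta.$$
Since $V_r$ is a fixed finite-dimensional subspace of the domain of $A$, (21) follows.

*Step 2: the cost.* Replacing $\phi$ by $-\phi$ if necessary, take $y_0=w+\varepsilon\phi$. Now put $e=\bar y-\hat y$ and $v=\bar u-\hat u$. Formula (1) and $(\tilde w,\phi)=0$ give
$$V_T-\hat J_T=\tfrac12\|e\|^2+\int D(\hat q,v)-e^{-\mu T}(\tilde w,e(T)).$$
For $s=e^{-\mu t}$, we have
$$\tfrac12|\bar u|_1^2\ge\tfrac12s^2+s(|\bar u|_1-s)\ge\tfrac12s^2+s\Big(v_1+\sum_{j\ge2}|v_j|\Big).$$
With (20), this yields
$$D(\hat q,v)\ge\tfrac\lambda2|v|^2+\theta e^{-\mu t}\sum_{j\ge2}|v_j|.$$
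Estimating $e(T)$ by (5) and using Young's inequality, we obtain
$$V_T-\hat J_T\ge\tfrac14\|e\|^2+\theta\int e^{-\mu t}\sum_{j\ge2}|v_j|-C(\varepsilon^2+e^{-2\mu T}).\tag{23}$$

The component $k=(e,\phi)$ satisfies $\dot k=\sigma k+n$ and $k(0)=\varepsilon$, where $n=(Bv,\phi)$. Since $(b_1,\phi)=0$ and $|b_j|_H\le1$, we have $|n|\le\sum_{j\ge2}|v_j|$. If $\int_0^\tau e^{-\sigma t}|n|\,dt\ge\varepsilon/2$, then
$$\int_0^\tau e^{-\mu t}|n|\,dt\ge\tfrac\varepsilon2e^{-(\mu-\sigma)^+\tau}.$$
Otherwise $k(t)\ge\frac\varepsilon2e^{\sigma t}$ on $[0,\tau]$, so $\|e\|^2\ge\frac{\varepsilon^2}4\int_0^\tau e^{2\sigma t}\,dt$. In both cases, (23) gives (22). ∎

**Lemma 5.4** (Existence of single-actuator rates). *Let $\Lambda\ge0$ be a simple eigenvalue of $A$ with normalized eigenfunction $\psi$. Put $c_j=(b_j,\psi)$, and let $G$ be the infimum of $|\Lambda'^2-\Lambda^2|$ over all other eigenvalues $\Lambda'$. If*
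$$G\ge\frac8\beta,\qquad c_1\ne0,\qquad|c_j|\le\frac{\beta}{2(\lambda+\beta)}|c_1|\quad(j\ge2),$$
*then there is a single-actuator rate $\mu$ with $\Lambda^2<\mu^2\le\Lambda^2+G/2$.*

*Proof.* For $0<s\le G/2$, let $\mu^2=\Lambda^2+s$. Then $\pm\mu$ are not eigenvalues. Expanding $\tilde w=(A^2-\mu^2)^{-1}b_1$ in eigenfunctions gives
$$(b_j,\tilde w)=-\frac{c_1c_j}s+r_j(s),\qquad|r_j(s)|\le\frac2G\le\frac\beta4.$$
Thus $(b_1,\tilde w)$ tends to $-\infty$ as $s\to0$ and is at least $-\beta/2$ at $s=G/2$. By continuity, it equals $-(\lambda+\beta)$ for some $s$. For that $s$ we have $c_1^2/s\le\frac54(\lambda+\beta)$. Hence $|(b_j,\tilde w)|\le\frac58\beta+\frac14\beta<\beta$ for $j\ge2$. ∎

**Theorem 5.5** (Threshold and exact rate). *In the setting of this subsection, let $m\ge2$ and $\nu,\lambda,\beta>0$.*

1. *If $\eta<5\pi^2\nu$, then $K_T$ is bounded for every configuration.*
2. *If $\eta\ge5\pi^2\nu$, then for almost every configuration $K_T\to\infty$ and*
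$$\lim_{T\to\infty}\frac{\log K_T}T=2(\eta-5\pi^2\nu).$$
3. *If $m$ is at least the multiplicity of each nonpositive eigenvalue of $A$, then Assumption 2.3 holds for almost every configuration. For these configurations, $K_T$ is bounded when $\beta$ is replaced by $0$.*

*Proof.* Since $\sigma_*=\sigma$, statement 1 and the upper bound in statement 2 follow from Theorems 3.6 and 4.2.

For the lower bound, we construct arbitrarily large single-actuator rates. If $4$ divides $k^2+l^2$, then $k$ and $l$ are even. By descent, $k^2+l^2=2\cdot4^n$ forces $k=l=2^n$. Hence $\Lambda_n=2\cdot4^n\nu\pi^2-\eta$ is simple, with eigenfunction
$$\psi_n=2\sin(2^n\pi x_1)\sin(2^n\pi x_2).$$
Distinct eigenvalues differ by at least $\nu\pi^2$, and all exceed $-\eta$. The gaps in Lemma 5.4 thus satisfy $G_n\ge\nu\pi^2(\Lambda_n-\eta)\to\infty$. Moreover,
$$(b_j,\psi_n)=\frac2{4^n\pi^2}\big(\cos2^n\pi\alpha_j-\cos2^n\pi\alpha_j'\big)\big(\cos2^n\pi\delta_j-\cos2^n\pi\delta_j'\big).$$

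The doubling map on $(\mathbb R/\mathbb Z)^{4m}$ is ergodic. For almost every configuration, its multiples by $2^{n-1}$ therefore enter every nonempty open set infinitely often. Choose a subsequence along which the coordinates of $R_1$ tend to $(0,\frac12,0,\frac12)$ and all others tend to $0$. The product of the two brackets then tends to $4$ for $j=1$ and to $0$ for $j\ge2$. Lemma 5.4 gives single-actuator rates $\mu\to\infty$.

Fix such a rate $\mu>\sigma$, and take $\varepsilon=e^{-\mu T}$ in Proposition 5.3. Then $\rho^2\le C\varepsilon^2$. If $\sigma>0$, choose $\tau=\mu T/(\mu+\sigma)$, so that $\varepsilon e^{-(\mu-\sigma)\tau}=\varepsilon^2e^{2\sigma\tau}$. For large $T$, (22) gives
$$K_T\ge c\exp\Big(\frac{2\sigma\mu}{\mu+\sigma}T\Big)-C.$$
Letting first $T\to\infty$ and then $\mu\to\infty$ proves $\liminf T^{-1}\log K_T\ge2\sigma$. If $\sigma=0$, the choice $\tau=T/2$ gives $K_T\ge cT-C$ for large $T$. This proves statement 2.

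For statement 3, let $\varphi_1,\dots,\varphi_k$ be a basis of an eigenspace with nonpositive eigenvalue, so $k\le m$. The determinant of $((b_i,\varphi_l))_{i,l\le k}$ is analytic in the coordinates of the rectangles. By linear independence, it is nonzero for small rectangles around suitable points. Hence it is nonzero almost everywhere.

By the Hautus test, the finite-dimensional spectral part for $\Lambda\le0$ is then controllable. A feedback stabilizing this part stabilizes the whole system exponentially. As $h\le\frac{\lambda+m\beta}2|\cdot|^2$, Assumption 2.3 follows, also for $\beta=0$. In that case $X=Q/2$, so Lemma 3.2 and Theorem 3.6 bound $K_T$. ∎

If the single-actuator rate is smaller than $\sigma$, the error is of first order.

**Theorem 5.6** (Optimality of the first-order bound). *Let $\eta=8\pi^2\nu$, $\lambda>0$ and $\beta\nu^2\ge2/\pi^4$. Take the two actuators $R_1=(0,\frac12)^2$ and $R_2=(0,1)\times(\frac12,1)$. Then Assumption 2.3 holds. There are $w\in H$, a fixed space $V_r$ and $c>0$ such that, for $y_0=w+\varepsilon\phi$ and all small $\varepsilon>0$,*
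$$\lim_{T\to\infty}\rho=\varepsilon,\qquad\liminf_{T\to\infty}\,(V_T-V_T^r)\ge c\,\varepsilon.$$
*Moreover, the infinite-horizon value function $V_\infty$ is not Gâteaux differentiable at $w$.*

*Proof.* Write $\psi_{kl}=2\sin(k\pi x_1)\sin(l\pi x_2)$. The nonpositive eigenvalues belong to $\psi_{11}$, to the pair $\psi_{12},\psi_{21}$, and to $\psi_{22}$. In this order, the coefficients of $b_1$ are $\frac2{\pi^2}(1,1,1,1)$, and those of $b_2$ are $\frac2{\pi^2}(2,-2,0,0)$. The Hautus test holds for $[b_1,b_2]$, so Assumption 2.3 follows as before.

Apply Lemma 5.4 to $\Lambda=0$ and $\psi=\psi_{22}$. Here $c_2=0$ and $G=4\pi^4\nu^2\ge8/\beta$. We obtain a single-actuator rate
$$\mu\le\sqrt2\,\pi^2\nu<3\pi^2\nu=\sigma.$$
Proposition 5.3 with $\tau=T\to\infty$ gives $\rho\to\varepsilon$ and $\liminf(V_T-\hat J_T)\ge c\varepsilon-C\varepsilon^2$, for both signs in $y_0=w\pm\varepsilon\phi$. Since $V_T^r\le\hat J_T$, the error bound follows.

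Finally, $V_\infty\ge V_T$ and $V_\infty(w)\le\lim_{T\to\infty}\hat J_T$. Hence
$$V_\infty(w\pm\varepsilon\phi)\ge V_\infty(w)+c\varepsilon-C\varepsilon^2,$$
which excludes differentiability in the direction $\phi$. ∎

## 6. Conclusion

For the squared $\ell^1$-cost, uniform stabilizability by single actuators under all schedules removes the horizon from the quadratic error bound. This applies to the numerical example of [2]. On the square, once the second eigenvalue is unstable, exponential growth is unavoidable for almost every actuator configuration, even when the corresponding quadratic problem admits a uniform bound. Under Assumption 2.3, horizon-independent certification remains possible with a first-order bound, and this order is optimal.

Three points remain open. Theorem 5.1 does not provide a computable constant. It does not cover time-varying coefficients with $\nu(\vartheta_1+\vartheta_2)/2\le\eta<\nu\vartheta_2$. Outside the setting of Section 5.2, our lower bounds concern $\widehat K_T$ and leave the growth of $K_T$ undetermined.

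## Appendix A. Properties of the control cost

*Proof of Lemma 2.5.* The map $F$ is monotone and $\lambda^{-1}$-Lipschitz. For $q\in\mathcal D$, the function $d\mapsto(d\cdot F'(q)d)^{1/2}$ is therefore a seminorm bounded by $\lambda^{-1/2}|d|$. The infimum $\sqrt\omega$ of these seminorms is $\lambda^{-1/2}$-Lipschitz.

The bound $v\cdot d\ge\lambda|v|^2$ is the strong monotonicity of $\partial h$. For fixed $d$, Fubini's theorem shows that almost every $q$ satisfies $q+sd\in\mathcal D$ for almost all $s\in(0,1)$. For such $q$,
$$v\cdot d=\int_0^1d\cdot F'(q+sd)d\,ds\ge\omega(d).$$
By continuity, this holds for every $q$, which proves (8).

For $g=0$, we have $F(q)=q/\lambda$. For bounded box constraints and for $g=\beta|\cdot|_1$, the map $F$ is constant on an open set, so $\omega=0$.

Let $g=\frac\beta2|\cdot|_1^2$. For $s>0$,
$$\partial h(s\mathsf e_i)=\{q:\ q_i=(\lambda+\beta)s,\ |q_j|\le\beta s\text{ for }j\ne i\}.$$
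Hence $F(q)=q_i\mathsf e_i/(\lambda+\beta)$ near $q=\mathsf e_i$. This gives "$\le$" in (9).

Conversely, let $q\in\mathcal D$ and $u=F(q)$. Choose $i$ with $u_i\ne0$, or any $i$ if $u=0$. Then $\tau\mapsto h(u+\tau\mathsf e_i)$ is a quadratic polynomial near $0$, and $D(q,\tau\mathsf e_i)=\frac{\lambda+\beta}2\tau^2$ there. For small $s$, (7) with $v=sd_i\mathsf e_i/(\lambda+\beta)$ yields
$$D^*(q,sd)\ge\frac{s^2d_i^2}{2(\lambda+\beta)}.$$
Dividing by $s^2/2$ and letting $s\to0$ gives $d\cdot F'(q)d\ge d_i^2/(\lambda+\beta)$. This proves (9). ∎
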